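# Temporal Decision Trees Are Efficient for Every Fragment of Halpern and Shoham's Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify finite Kripke structures by means of modal formulas, and they are applied to time series through the interval logic HS and its fragments. They are known to be weakly efficient: polynomial time suffices to fit the classes defined by formulas of constant length. In this paper, we remove the bound on the length for finite interval models. For each of the 4096 sets of HS modalities, we give a polynomial-time, information-based algorithm that learns a tree that uses only those modalities and has the least possible training error. The reason is that two finite interval models that a fragment can distinguish are always distinguished by a formula of that fragment of polynomial length. We also prove that this fails in dimension two, where a logic of rectangles with two modalities and three letters, under arbitrary valuations, needs trees of exponential size.

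**Keywords:** Modal symbolic learning · Decision trees · Interval temporal logic · Distinguishing formulas

## 1 Introduction

*Decision trees* owe much of their success to a simple guarantee. If propositional logic can tell the classes of a dataset apart, then a top-down algorithm such as CART [2] finds, in polynomial time, a tree that tells them apart. *Modal decision trees* [5] carry this learning schema to non-tabular data. They first appeared as *temporal* decision trees [3], in which a time series is seen as a model of *Halpern and Shoham's logic* HS [8], with intervals as worlds and Allen's relations [1] as accessibility relations. In this form they have been applied, for example, to medical diagnosis [12]. Their *spatial* counterpart [14] replaces intervals with rectangles. In both cases, the set of modalities that a tree may use is a parameter of the learning task.

Manzella, Pagliarini, Sciavicco, and Stan [11] asked whether modal decision trees are *efficient*, that is, whether they enjoy the propositional guarantee. They proved that they are *weakly* efficient: classes defined by formulas of length at most $t$ can be fitted in a time that is polynomial for constant $t$, and exponential in $t$. The obstacle to efficiency is the length of distinguishing formulas. Such formulas can be computed in polynomial time if repeated subformulas are shared [4,17], but a tree does not share them. Without sharing, Figueira and Gorín [6] proved an exponential lower bound, which Pfau [15] also established for reflexive and transitive structures. Moreover, finding a shortest distinguishing formula is NP-hard [7,13]. Efficiency is thus impossible over arbitrary Kripke structures, and the question is whether it holds over the structures on which modal decision trees are used.

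In this paper, we prove that modal decision trees are efficient over finite interval models, for *every* set of HS modalities (Theorems 1 and 2). For the whole of HS this is easy, because every interval can be addressed by a short formula. Efficiency is not inherited by fragments, however, since a tree must stay within its fragment, and a weak fragment cannot address intervals. We treat most fragments by a method reminiscent of the *rankers* used for two-variable logic on words [16]. The logic of super-intervals and three logics of sub-intervals need their own arguments. We then prove that the result does not extend to rectangles, where a fragment with two modalities requires exponential trees (Theorem 3). As in [11], we are concerned with fitting a dataset, and we do not claim that the learned trees are minimal.

## 2 Modal Decision Trees

**Definition 1.** *Let $X$ be a finite set of relation symbols and $\mathcal P$ a finite non-empty set of letters. A* structure *consists of a finite set of worlds, a binary relation for each $R\in X$, and a set of letters for each world. An* instance *is a structure with an initial world, and a* dataset *is a finite collection of instances, each labelled with a class.*

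We write $R(w)$ for the set of $R$-successors of $w$. Formulas are generated by the grammar:
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle R\rangle\varphi\qquad(p\in\mathcal P,\ R\in X),$$
with the usual semantics, and $\pm\varphi$ stands for $\varphi$ or $\neg\varphi$. The *length* of a formula is its number of symbols, without any sharing. We call formulas *short* when they can be written down in time polynomial in the number of worlds and letters at hand.

A formula *separates* two worlds if it holds at exactly one of them. Worlds that no formula separates have the same *type*, and the type of an instance is that of its initial world. On finite structures, having the same type is bisimilarity [9]. Thus two worlds have the same type if and only if they have the same letters and, for each $R$, the same set of types among their $R$-successors.

The *rank* of two worlds $w,w'$ of different types is the least modal depth of a separator, and it is smaller than the total number of worlds. If it is positive then, possibly after exchanging $w$ and $w'$, there are $R\in X$ and a *witness* $u\in R(w)$ such that every $v\in R(w')$ is separable from $u$ with a smaller rank. Types, ranks, and witnesses are computed in polynomial time by partition refinement (see, e.g., [13]).

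**Definition 2.** *An* $X$-tree *is a binary decision tree whose inner nodes test formulas at the initial world and whose leaves carry classes. Its* size *is its number of nodes plus the total length of its formulas. It is* optimal *for a dataset if no $X$-tree misclassifies fewer instances. The $X$-trees are* efficient *over a class of structures if an optimal one can be computed in polynomial time from every dataset over that class.*

The trees of [11, Definition 7] spell out formulas along their paths, using backward- and forward-edges. We read that definition with one pair of decisions $\langle R\rangle\top,[R]\bot$ for each $R\in X$. The next lemma shows that the choice of formalism is immaterial.

**Lemma 1.** *$X$-trees and the modal decision trees of [11] can be translated into each other in polynomial time.*

*Proof.* A run of a tree of [11] tests path-formulas, whose length is linear in the height of the tree. This gives one direction.

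For the other, we recall how the formula of a path $\nu_0,\nu_1,\dots$ with at least two edges is defined. The path is cut at the inner node $\zeta\ne\nu_1$ that has a backward-edge to $\nu_1$, or at $\zeta=\nu_1$ if there is none. Let $\varphi_1$ be the formula of the part from $\nu_1$ to $\zeta$ (which is $\top$ if that part is empty), and $\varphi_2$ that of the part after $\zeta$. Up to equivalence, a first edge labelled $\top$ gives $\varphi_1\wedge\varphi_2$ or $\varphi_1\to\varphi_2$, and one labelled $\langle R\rangle\top$ gives $\langle R\rangle(\varphi_1\wedge\varphi_2)$ or $[R](\varphi_1\to\varphi_2)$. Exchanging left and right at $\nu_0$ switches between the two alternatives, and replacing the last node by its sibling negates the formula.

Hence every formula is spelled by a path of linear length. A letter is one edge, $\top$ is $\neg(p\wedge\neg p)$, and negation changes the last edge. For $\langle R\rangle\varphi$, we prefix an edge $\langle R\rangle\top$. For a conjunction, we prefix an edge $\top$ to the concatenation of the two paths, and add a backward-edge from their junction to $\nu_1$. Children off the path are dummy leaves.

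Given an $X$-tree, first merge sibling leaves of equal class until none remain. Replace each test $\varphi$ by two $\top$-edges $\nu_0\to\nu_1\to\nu_2$ followed by the path of $\varphi$. Let $\zeta_1,\zeta_2$ be the last node of that path and its sibling, and add a forward-edge from $\nu_0$ to their parent. Attach the two subtrees at $\zeta_1,\zeta_2$, with a backward-edge from $\zeta_i$ to $\nu_i$ unless $\zeta_i$ is a leaf. The backward-edges are nested and have distinct targets, as [11] requires. A path from $\nu_0$ that continues beyond $\zeta_i$ has a formula equivalent to $\pm\varphi\wedge\psi$ or $\pm\varphi\to\psi$, where $\psi$ is the formula of the part after $\zeta_i$, and $\pm\varphi$ holds in all instances that reach $\zeta_i$. On those instances it is equivalent to $\psi$, so the runs are preserved. ∎

**Lemma 2.** *If, over a class of structures, any two instances of different types have a short separator, then $X$-trees are efficient over that class, by an information-based algorithm.*

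*Proof.* Compute a set $\Phi$ that contains a separator for each pair of instances of different types. Then grow a tree from the root. If the current instances have a single class or a single type, create a leaf with a most frequent class. Otherwise, some formula of $\Phi$ splits them into two non-empty parts. Choose the best such formula according to an information measure, such as the Gini index, and recurse on both parts. With $m$ instances there are at most $m-1$ splits. The tree assigns to each type a class that is most frequent in that type, and every $X$-tree is constant on types. ∎

In particular, the tree is correct on every instance whose class is defined by a formula of any length, so it is also optimal in the sense of [11]. The next lemma lets us work inside a single structure.

**Lemma 3.** *Suppose that, over a class of structures, worlds of different types in the same structure have short separators. Then so do worlds of different types in two structures.*

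*Proof.* Let $w,w'$ lie in different structures. If their rank is $0$, a letter separates them. Otherwise take a witness $u\in R(w)$, and let $Z=R(w')$.

While $Z$ contains two worlds of different types, take a short separator for them, negate it if necessary so that it holds at $u$, and delete from $Z$ the worlds where it fails. Each round deletes a world. If $Z$ is non-empty at the end, it has a single type. One recursive call, of smaller rank, then gives a formula true at $u$ and false on $Z$. If $\psi$ is the conjunction of all these formulas, $\langle R\rangle\psi$ separates $w$ from $w'$. The recursion does not branch, and each call does polynomial work. ∎

**Definition 3.** *Fix a structure and polynomially many short formulas, called* tests*, including all letters. A* colour *is a maximal set of worlds that agree on all tests; it is defined by a short formula. The* linear *formulas are $\top$ and the formulas $\langle R\rangle(\kappa\wedge\pm\varphi)$, where $\kappa$ defines a colour and $\varphi$ is linear. A colour $\Gamma$ is:*

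- thin*, if it contains at most two types;*
- gated*, if, whenever $u\in\Gamma$ and $Z=R(w')\cap\Gamma$ is non-empty and does not contain the type of $u$, there is a* gate *$v\in Z$ such that every linear formula separating $u$ from $v$ separates $u$ from all of $Z$.*

A thin colour is gated, since $Z$ then has a single type. All the gates below are given explicitly.

**Lemma 4.** *Worlds of different types in a structure have short separators if (i) all colours are gated, with gates computable in polynomial time, or (ii) all but a constant number of worlds lie in thin colours.*

*Proof.* Worlds of different colours are separated by a test. For $w,w'$ of the same colour, take a witness $u\in R(w)$. Let $\kappa$ define its colour $\Gamma$, and let $Z=R(w')\cap\Gamma$. If $Z=\emptyset$, return $\langle R\rangle(\kappa\wedge\top)$.

Otherwise, in case (i), recursively find a linear separator $\varphi$ of $u$ and a gate, and return $\langle R\rangle(\kappa\wedge\pm\varphi)$ with the sign that is true at $u$. The recursion does not branch, and ranks decrease.

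In case (ii), let $c$ be the constant. Proceed in the same way when $\Gamma$ is thin, in which case any separator will do. When it is not, make one call for each $v\in Z$ and conjoin the results. No pair repeats along a branch of the recursion, so each branch has at most $c^2$ steps of the latter kind, each with at most $c$ calls. The number of branches is therefore constant. ∎

## 3 Temporal Decision Trees

**Definition 4.** *An* interval model *has as worlds the intervals $[x,y]$ with integers $0\le x<y\le N$, and an arbitrary valuation. A* fragment *of HS is a set $X$ chosen from the six relations below and their inverses $\bar A,\bar L,\bar B,\bar E,\bar D,\bar O$.*

A time series gives an interval model whose letters compare a feature of an interval with a threshold that occurs in the data [11]. Different instances may have different values of $N$ and different initial intervals.

For $[x,y]$, let $\ell=y-x$ and $r=N-y$. The *height* $\mathrm{ht}_R$ of a world is the length of the longest $R$-path from it. The condition $\mathrm{ht}_R=j$ is expressed by the short formula $\langle R\rangle^j\top\wedge\neg\langle R\rangle^{j+1}\top$.

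| $R$ | $[x',y']\in R([x,y])$ | $\mathrm{ht}_R$ | $\mathrm{ht}_{\bar R}$ |
|---|---|---|---|
| $A$ | $x'=y$ | $r$ | $x$ |
| $L$ | $y<x'$ | $\lfloor r/2\rfloor$ | $\lfloor x/2\rfloor$ |
| $B$ | $x'=x,\ y'<y$ | $\ell-1$ | $r$ |
| $E$ | $x<x',\ y'=y$ | $\ell-1$ | $x$ |
| $D$ | $x<x',\ y'<y$ | $\lfloor(\ell-1)/2\rfloor$ | $\min(x,r)$ |
| $O$ | $x<x'<y<y'$ | $r$ if $\ell\ge2$, else $0$ | $x$ if $\ell\ge2$, else $0$ |

Reversing time exchanges $A$ with $\bar A$, $L$ with $\bar L$, $O$ with $\bar O$, $B$ with $E$, and $\bar B$ with $\bar E$. Until Theorem 1, we work within a single interval model.

The *basic tests* are the letters, the formulas $\mathrm{ht}_R=j$ for $R\in X$, and, if $\bar B\in X$, the formulas $\langle\bar B\rangle(\mathrm{ht}_{\bar B}=j\wedge p)$. Further tests will be added only when $\bar B\notin X$. A *column* is the set of all intervals with a given right endpoint, ordered by $x$.

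**Lemma 5.** *A colour contained in a column is gated.*

*Proof.* If $X\not\subseteq\{A,L,O,\bar B,\bar D\}$, then by the table some available height takes each value at most twice on a column, and the colour is thin.

Otherwise, we claim that the truth value of a linear formula $\langle R\rangle(\kappa\wedge\pm\varphi)$ changes at most once along such a colour $\Gamma$. As $x$ grows, $R([x,y])$ is constant for $R=A,L$, shrinks for $R=O$, and grows for $R=\bar D$, which settles these cases.

For $R=\bar B$, the formula $\kappa$ fixes a right endpoint $y'$, and we may assume $y'>y$. The intervals $[x,y']$, for $[x,y]\in\Gamma$, all have one colour. Indeed, the basic tests on $\Gamma$ fix their letters and the letters of their $\bar B$-successors. Their available heights depend only on $y'$, except for $\mathrm{ht}_{\bar D}([x,y'])=\min(\mathrm{ht}_{\bar D}([x,y]),N-y')$, which is fixed too. The claim follows by induction on $\varphi$.

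Finally, every set $R(w')$ meets a column in consecutive worlds. So $Z$ lies on one side of $u$, and the element of $Z$ nearest to $u$ is a gate. ∎

**Lemma 6.** *If $X$ is none of $\{\bar D\}$, $\{D\}$, $\{B,D\}$, $\{E,D\}$, then worlds of different types have short separators.*

*Proof.* We use Lemmas 4 and 5, and apply the first of the following cases that matches $X$, reversing time when needed. The empty fragment is trivial.

*Case 1: $X$ meets $\{A,\bar B,\bar A,\bar E\}$.* Assume that it contains $A$ or $\bar B$. Then every colour lies in a column.

*Case 2: $X$ meets $\{O,\bar O\}$.* Assume $O\in X$. Colours with $\mathrm{ht}_O>0$ lie in columns. The others consist of *units* $[x,x+1]$ and *suffixes* $[x,N]$ with $x\le N-2$.

If $\bar L\in X$, add the tests $\langle\bar L\rangle(\mathrm{ht}_O=j)$ for $j>0$. Such a test holds if and only if $2\le N-j<x$. Thus a colour with $\mathrm{ht}_{\bar L}>0$ determines $x$, and contains at most one unit and one suffix.

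In the remaining colours, among the relations of $X$, units have successors only for $L,\bar D$, and suffixes only for $B,E,D,\bar O$. A colour with all heights zero has one type. A colour with some $\mathrm{ht}_R>0$ consists only of units or only of suffixes, and on that family $\mathrm{ht}_R$ takes each value at most twice. So all these colours are thin.

*Case 3: $X$ meets $\{B,E\}$.* Colours determine $\ell$. If $X$ meets $\{L,\bar L,\bar D\}$, they have at most two elements. If $X\subseteq\{B,E\}$, each $R(w')$ meets each colour at most once, so all colours are gated. Finally, $\{B,E,D\}$ has the same types as $\{B,E\}$, because $\langle D\rangle\varphi$ is equivalent to $\langle B\rangle\langle E\rangle\varphi$.

*Case 4: $X$ meets $\{L,\bar L\}$.* Now $X\subseteq\{L,\bar L,D,\bar D\}$, and we assume $L\in X$. Add the tests $\langle R\rangle(\mathrm{ht}_L=j)$ for $R\in X\cap\{D,\bar D\}$. The least value of $\mathrm{ht}_L$ on $D$-successors is $\lfloor(r+1)/2\rfloor$, and the greatest on $\bar D$-successors is $\lfloor(r-1)/2\rfloor$. Either one, together with $\lfloor r/2\rfloor$, determines $r$. So colours with successors for a relation in $X\cap\{D,\bar D\}$ lie in columns.

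Consider any other colour. On it, $y$ takes at most two values. If $\bar L\notin X$, successors depend only on $y$, and the colour is thin. If $\bar L\in X$, then $x$ also takes at most two values. Each $R(w')$ is defined by separate conditions on the two endpoints, and $u$ violates one of them, say the one on $x$; the other case is symmetric. Then all worlds of $Z$ have the same $x$. If there are two of them, let $v$ be the one with the same $y$ as $u$. A linear formula separating $u$ from $v$ must start with $\langle\bar L\rangle$, so it is constant on $Z$. Hence $v$ is a gate.

*Case 5: $X=\{D,\bar D\}$.* Let $a=\min(x,r)$ and $b=\max(x,r)$, so that $\ell=N-a-b$. At most two worlds share $a$ and $b$. Add the tests $\langle\bar D\rangle(\mathrm{ht}_{\bar D}=i\wedge\mathrm{ht}_D=j)$. If $a\ge2$, the shortest $\bar D$-successor with $\mathrm{ht}_{\bar D}=a-2$ has length $\ell+3$. So the colour determines $\lfloor(\ell+2)/2\rfloor+\lfloor(\ell-1)/2\rfloor=\ell$, and hence $b$.

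Next, add the tests $\langle D\rangle\kappa$ for all colours $\kappa$ obtained so far. If $a\le1$ and $2\le b\le N-4$, the longest $D$-successor with $\mathrm{ht}_{\bar D}=2$ has length $N-3-b$. So among these worlds too the colour determines $a$ and $b$. Only a constant number of worlds remain, and Lemma 4(ii) applies. ∎

In the remaining fragments, we say that a world *sees* the types of its $\bar D$-successors (in Lemma 7) or of its $D$-successors (afterwards). We write $S(w)$ for the set of types seen by $w$. An *occurrence* of a type $\alpha$ is a world of that type, and $S(\alpha)$ is the set of types seen by its occurrences.

**Lemma 7.** *For $X=\{\bar D\}$, worlds of different types have short separators.*

*Proof.* Represent $[x,y]$ by $(x,r)$. Its successors are the pairs that are strictly smaller in both coordinates. Call $\min(x,r)$ its *level*. Each level has a *left side*, where $x\le r$, and a *right side*, where $x\ge r$. These are two chains that start at the same diagonal world, and $S$ increases along each. A type is *two-sided* if it occurs on both sides, and *one-sided* otherwise.

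Let $c$ be the least value of $\max(x,r)$ over the occurrences of one-sided types, or $\infty$ if there are none. A left world of level $k$ has successors on the right only with $\max(x,r)<k$, and symmetrically. Therefore:

> (∗) At levels at most $c$, a world on one side sees no type that occurs only on the other. In particular, two-sided types of such levels see only two-sided types.

It suffices to find, for every type $\alpha$, a short formula $\delta_\alpha$ that is true exactly at the worlds that see $\alpha$. A *rival* of $\alpha$ is a world with the same letters and level that is not coordinatewise greater than or equal to any occurrence of $\alpha$. We can take $\delta_\alpha=\langle\bar D\rangle(\kappa\wedge\theta)$, where $\kappa$ fixes the letters and the level, and $\theta$ is true at $\alpha$ and false at its rivals.

On a side where $\alpha$ occurs, the rivals precede its first occurrence. If $p$ is one of them, then $S(p)\subsetneq S(\alpha)$. For any $\beta\in S(\alpha)\setminus S(p)$, the formula $\delta_\beta$ excludes $p$ and all the earlier rivals on that side.

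*(a) $\alpha$ is two-sided, of level at most $c$.* Let $p,q$ be the last rivals on the two sides. If one is missing, or if $S(p)$ and $S(q)$ are comparable, at most one formula $\delta_\beta$ is needed. Otherwise we use two, and call $\alpha$ *forked*.

In that case the types of $p$ and $q$ are one-sided, since the sets $S$ on one side are comparable. Every world that sees $\alpha$ also sees one of them. By (∗), no two-sided type of level at most $c$ sees a forked type. So the recursion stays within case (a), and branches at most at its first step.

*(b) $\alpha$ is one-sided, say left, of level at most $c$.* For every two-sided $\beta$ of smaller level, put in $\theta$ the formula $\pm\delta_\beta$ that is true at $\alpha$. These are short by (a). The remaining rivals see the same two-sided types as $\alpha$.

Suppose that $\alpha$ sees a one-sided type. If left rivals remain, let $p$ be the last and choose $\beta\in S(\alpha)\setminus S(p)$, which must be one-sided. Otherwise choose any one-sided $\beta\in S(\alpha)$. By (∗), $\beta$ occurs only on the left, and $\delta_\beta$ also excludes the entire right side.

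Suppose instead that $\alpha$ sees no one-sided type. Then no left rival remains. If right rivals remain, the first one, $q$, has $S(q)\supsetneq S(\alpha)$. For $\beta\in S(q)\setminus S(\alpha)$, the formula $\neg\delta_\beta$ excludes all of them. In both situations there is at most one recursive call on a one-sided type, and it is of smaller level.

*(c) $\alpha$ has level $k>c$.* By symmetry, some one-sided type $\beta$ occurs at a world $(x,c)$ with $x<c$. Define the short formulas:
$$\sigma_c=\delta_\beta,\qquad \sigma_{j+1}=\langle\bar D\rangle(\mathrm{ht}_{\bar D}=j\wedge\sigma_j).$$
On level $j$, the formula $\sigma_j$ holds exactly where $x<r$. For $j=c$ this follows from (∗). It passes to level $j+1$, because exactly the worlds with $x<r$ on that level have a successor with $x<r$ on level $j$. So $\pm\sigma_k$ confines the rivals to a single chain on which $\alpha$ occurs, and one recursive call excludes them. ∎

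We now turn to $X=\{D\}$ and $X=\{B,D\}$. Here we let the recursion branch freely, and prove that it cannot branch too much. We give each interval a *position* $s$ and a *level* $h$, and define a directed distance $d$ between positions.

- For $X=\{B,D\}$, let $s=x$ and $h=\mathrm{ht}_B$. Let $d(s,p)=p-s$ if $p>s$, and $d(s,p)=\infty$ otherwise.
- For $X=\{D\}$, let $s=x+y$ and $h=\mathrm{ht}_D$. The interval is then $[s^--h,\,s^++h]$, where $s^-=\lceil s/2\rceil-1$ and $s^+=\lfloor s/2\rfloor+1$. Let $d(s,p)=s^--p^-$ if $p\le s$, and $d(s,p)=p^+-s^+$ if $p\ge s$. This is $|s-p|/2$, rounded up if $s$ is odd and down if $s$ is even.

In both cases there are at most $2N$ positions, and:
$$(p,g)\in D(s,h)\iff d(s,p)<h-g.$$
A type has a single level, and we say that it occurs at the positions of its occurrences. Let $d(s,\alpha)$ be the least distance from $s$ to such a position. A type $\alpha$ of level $g$ belongs to $S(s,h)$ if and only if $d(s,\alpha)<h-g$.

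Write $s\equiv_h s'$ if $(s,h)$ and $(s',h)$ are worlds and $S(s,g)=S(s',g)$ for all $g\le h$. Directly from the definitions:
$$s\equiv_h s'\text{ and }\alpha\in S(s,h)\quad\Longrightarrow\quad d(s,\alpha)=d(s',\alpha),\tag{1}$$
$$\gamma\in S(s,h)\quad\Longrightarrow\quad S(\gamma)\subseteq S(s,h-1).\tag{2}$$

For $g<h$, the truth of $\langle D\rangle\psi$ at $(s,g)$ is expressed at $(s,h)$ by its *lifting*. This is $\langle D\rangle^{h-g+1}\psi$ for $X=\{D\}$, and $\langle B\rangle(\mathrm{ht}_B=g\wedge\langle D\rangle\psi)$ for $X=\{B,D\}$. In particular, the type of $(s,h)$ determines $S(s,g)$ for all $g\le h$. A *range* is a non-empty finite set of consecutive integers.

**Lemma 8.** *The following hold.*

1. *For $X=\{B,D\}$, if $s<s'$ and $s\equiv_h s'$, then every type in $S(s,h)$ occurs in $\{s+1,\dots,s'\}$.*
2. *For $X=\{D\}$, if a type $\alpha$ does not occur in a range $J$, there is a number $z$ such that $t+t'=2z$ whenever $t,t'\in J$ are distinct, have the same parity, and satisfy $d(t,\alpha)=d(t',\alpha)$.*
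3. *For $X=\{D\}$, if $o$ is odd, $e$ is even, $h\ge1$, and $o\equiv_h e$, then $o,e-1,e,e+1$ are pairwise $\equiv_{h-1}$.*
4. *For both fragments, if five positions of a range $J$ are pairwise $\equiv_h$, then every type that they see at level $h$ occurs in $J$.*

*Proof.* For item 1, a type whose first occurrence after $s$ lay beyond $s'$ would contradict (1).

For item 2, let $p$ and $q$ be the nearest positions of $\alpha$ to the left and to the right of $J$. On $J$ we have $d(t,\alpha)=\min(t^--p^-,\,q^+-t^+)$, where a term is $\infty$ if its position is missing. Along positions of one parity, the first term strictly increases and the second strictly decreases, when finite. So equality at $t<t'$ forces $t^--p^-=q^+-t'^+$. Hence $(t+t')/2=t^-+t'^+=p^-+q^+$.

For item 3, the only successor of $(o,h)$ of level $h-1$ is at $o$, while those of $(e,h)$ are at $e-1,e,e+1$. All these successors must have the same type.

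Item 4 follows from item 1 for $\{B,D\}$. For $\{D\}$ it follows from item 2 and (1), since three of the five positions have the same parity. ∎

We define a recursion tree whose nodes are pairs $\nu=\{\alpha,\beta\}$ of distinct types of the same level $g$. Let $s,s'$ be positions of $\alpha,\beta$.

If $s\equiv_g s'$, then $\nu$ is *terminal*. The two worlds then differ on a letter or, for $X=\{B,D\}$, have prefixes of equal length that do. So they have a short separator.

Otherwise $\nu$ is *inner*. Let $h(\nu)\ge1$ be the least $h$ with $S(s,h)\ne S(s',h)$, and define the *common part* of $\nu$ as:
$$C(\nu)=S(s,h(\nu)-1).$$
Neither depends on the choice of $s,s'$, and all positions of $\alpha$ and $\beta$ are pairwise $\equiv_{h(\nu)-1}$. Exchanging $s$ and $s'$ if needed, choose $\gamma\in S(s,h(\nu))\setminus S(s',h(\nu))$. The children of $\nu$ are the pairs $\{\gamma,\gamma'\}$ with $\gamma'\in S(s',h(\nu))$ of the same level as $\gamma$.

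Let $\psi$ be the conjunction of the formula that fixes this level and of separators for the children, taken true at $\gamma$. Then $\langle D\rangle\psi$, lifted from level $h(\nu)$ to level $g$, separates $\alpha$ from $\beta$. The work at each node is polynomial, so it remains to count the nodes.

By (2), along a branch of inner nodes $h(\nu)$ strictly decreases and $C(\nu)$ does not grow. Also by (2), *both types of every node at least two generations below $\nu$ belong to $C(\nu)$*. The *width* $\mu(\nu)$ of an inner node is the least size of a range in which all the types of $C(\nu)$ occur. It lies between $1$ and $2N$, and does not increase along a branch.

**Lemma 9.** *For $0<\lambda\le\mu$, an inner node of width $\mu$ has at most $20\mu/\lambda$ inner children of width at least $\lambda$.*

*Proof.* We may round $\lambda$ up to an integer. In the notation above, the types $\gamma'\notin C(\nu)$ are first seen from $s'$ at level $h(\nu)$, so they all have the same distance from $s'$. At most four positions have a given finite distance from $s'$, so there are at most four such types.

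Suppose that $n>0$ other inner children have width at least $\lambda$. Their types $\gamma'$ occur at $n$ distinct positions of a range of size $\mu$, so $n\le\mu$. Among these children, let $\nu'$ minimize $h(\nu')$. All $n$ positions are $\equiv_{h(\nu')-1}$ to a position of $\gamma$, and see $C(\nu')$ at that level. If $\lambda\ge2$, then by Lemma 8(4) no range of size $\lambda-1$ contains five of them. Hence $n\le4\lceil\mu/(\lambda-1)\rceil\le16\mu/\lambda$. In all cases, $n+4\le20\mu/\lambda$. ∎

**Lemma 10.** *There is a constant $K$ such that $\mu(\nu_K)\le\mu(\nu_0)/2$ whenever $\nu_0,\dots,\nu_K$ are consecutive inner nodes of a branch.*

*Proof.* Let $\mu=\mu(\nu_0)$, and let $\Sigma$ be a range of size $\mu$ in which all the types of $C(\nu_0)$ occur. For $i\ge2$, choose positions $u_i<v_i$ in $\Sigma$ of the two types of $\nu_i$.

For $X=\{B,D\}$, take $K=4$. The two types of $\nu_4$ belong to $C(\nu_2)$. By (1), they are at the same distances $a<b$ from $u_2$ as from $v_2$. By Lemma 8(1), $u_2+b\le v_2$. So $u_2+a<u_2+b<v_2+a$ are positions of these two types, and two of them are at most $(v_2-u_2)/2$ apart. Lemma 8(1), applied to those two, gives $\mu(\nu_4)\le\mu/2$.

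For $X=\{D\}$, take $K=6000$. We need one level of slack. Let $i<K$, and let $s$ be a position of a type of $\nu_i$. Then $h(\nu_i)\ge2$ and:
$$C(\nu_{i+1})\subseteq S(s,h(\nu_i)-2).\tag{3}$$
Indeed, the right-hand side is the same for all such $s$, so we may suppose that the chosen type $\gamma$ occurs at $(p,g)\in D(s,h(\nu_i))$. Then $C(\nu_{i+1})\subseteq S(p,g-1)$ and $(p,g-1)\in D(s,h(\nu_i)-1)$, and (2) applies.

*First, we bring several nodes close together.* The pair $(u_i,v_i)$ determines $h(\nu_i)$, so these pairs are distinct. Hence $\mu^2\ge K-1$, and $\mu\ge76$. Cut $\Sigma$ into 24 ranges of diameter at most $\varepsilon=\mu/24$. The list $\nu_3,\nu_6,\dots,\nu_{5997}$ has more than $3\cdot24^2$ nodes. So four of them, $\pi_0,\pi_1,\pi_2,\pi_3$ from top to bottom, have all their $u_i$ in one range and all their $v_i$ in one range.

Let $u,v$ be the positions chosen for $\pi_0$. Each type of $\pi_1,\pi_2,\pi_3$ belongs to $C(\pi_0)$, and occurs within $\varepsilon$ of $u$ or of $v$. By (1), allowing for rounding, each occurs within $\varepsilon+2$ of $u$.

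Let $J$ be the range of integers within $3\varepsilon+9$ of $u$. Its size is at most $\mu/4+19\le\mu/2$, so it suffices to show that every type in $C(\nu_K)$ occurs in $J$. Suppose that $\omega\in C(\nu_K)$ does not, and let $z$ be given by Lemma 8(2) for $\omega$ and $J$.

*Second, we find three positions for each of $\pi_2$ and $\pi_3$.* Take positions of the two types of $\pi_1$ within $\varepsilon+2$ of $u$. If their parities differ, replace them by the two neighbours of the even one. By Lemma 8(3), we obtain distinct positions $t,t'$ of the same parity, within $\varepsilon+3$ of $u$, with $t\equiv_{h(\pi_1)-2}t'$.

Let $\pi\in\{\pi_2,\pi_3\}$. It lies at least two generations below the child of $\pi_1$ on the branch. By (3) and (1), each type $\alpha$ of $\pi$ satisfies $d(t,\alpha)=d(t',\alpha)$. Choose a position of $\alpha$ nearest to $t$ and one nearest to $t'$. Both are within $3\varepsilon+8$ of $u$. Since $t,t'$ have the same parity, the two can coincide only at $(t+t')/2$, and at most one type of $\pi$ occurs there. So there are three distinct positions within $3\varepsilon+8$ of $u$ that carry the types of $\pi$, with both types represented.

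*Third, we show that these positions are $z-1,z,z+1$.* They are pairwise $\equiv_{h(\pi)-1}$ and, by (3), they already see $\omega$ at level $h(\pi)-2$. By Lemma 8(2), they do not all have the same parity. Let $e$ be any even one. By Lemma 8(3), $e-1$, $e+1$, and the odd ones are pairwise $\equiv_{h(\pi)-2}$, and they all lie in $J$. Lemma 8(2) now forces $e=z$, and places the odd ones in $\{z-1,z+1\}$.

Consequently, $h(\pi)$ is the least $h$ for which $S(z-1,h)$, $S(z,h)$, and $S(z+1,h)$ are not all equal. This holds for both $\pi=\pi_2$ and $\pi=\pi_3$, contradicting $h(\pi_3)<h(\pi_2)$. ∎

**Lemma 11.** *For $X=\{D\}$, $\{B,D\}$, or $\{E,D\}$, worlds of different types have short separators.*

*Proof.* The third fragment is the time reversal of the second, and worlds of different levels are separated by a height. It remains to bound the recursion tree.

Let $\nu$ be an inner node of width $\mu$, and consider its inner descendants $\nu'$ exactly $K$ generations below. By Lemma 10, each has a width in $(\mu/2^{j+1},\mu/2^j]$ for some $j\ge1$. All nodes on the way to such a descendant have width in $(\mu/2^{j+1},\mu]$. By Lemma 9, there are at most $(40\cdot2^j)^K\le2^{7jK}$ such descendants for each $j$. With $c=7K+1$, we obtain:
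$$\sum_{\nu'}\mu(\nu')^c\le\sum_{j\ge1}2^{7jK}\left(\frac{\mu}{2^j}\right)^c=\mu^c.$$
By induction, every generation whose index is a multiple of $K$ has at most $(2N)^c$ inner nodes. Each node has at most $2N$ children, and there are at most $N+1$ generations. So the tree has at most $(N+1)(2N)^{c+K}$ nodes. ∎

Lemmas 6, 7, and 11 cover all fragments. Together with Lemma 3, they give the following.

**Theorem 1.** *For every fragment $X$ of HS, if two worlds of two finite interval models are separated by some formula of $X$, then they are separated by one whose length is polynomial in the number of points and letters. Such a formula can be computed in polynomial time.*

By Lemmas 1 and 2, we obtain our main result.

**Theorem 2.** *For every fragment $X$ of HS, modal decision trees with modalities in $X$ are efficient over finite interval models, by an information-based algorithm.*

Both theorems persist if the global modality $\langle G\rangle$, whose relation connects all pairs of worlds of a model, is added to $X$. Suppose that two instances have the same $X$-type and realize the same set of $X$-types. Then equality of $X$-types is also a bisimulation for $G$, and nothing separates them. If instead a world $u$ of one has a type that is missing from the other, they are separated by $\langle G\rangle\bigwedge_v\varphi_v$, where $\varphi_v$ is a short formula true at $u$ and false at the world $v$ of the other.

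## 4 Spatial Decision Trees

**Definition 5.** *A* rectangle model *[14] has as worlds the pairs of intervals over $\{0,\dots,N\}$, and an arbitrary valuation. The relation $(L,=)$ replaces the first interval by one of its $L$-successors and keeps the second, and $(=,L)$ does the opposite.*

Let $X=\{(L,=),(=,L)\}$. We use layers of bounded width, as in the lower bounds for arbitrary structures [6,17], and a formal complexity measure in the manner of Khrapchenko [10]. The additional difficulty is that the frame is prescribed, so a formula can also visit all the rectangles that play no part in the construction.

Let $n\ge1$ and $N=8n+7$. For $0\le k\le n$, *layer* $k$ consists of the seven intervals $[8k+i,8k+7]$ with $0\le i\le6$. It lies on the first axis if $k$ is even, and on the second if $k$ is odd. In order of increasing left endpoint, its intervals are named:
$$(2,0),\ (1,0),\ (0,0),\ (1,1),\ (1,2),\ (2,1),\ (2,2).$$
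The second component of a name is the *kind* of the interval. The $L$-successors of any interval meet a layer in a final segment of this list.

Let $(I,J)_k$ be the rectangle with side $I$ on the axis of layer $k$ and side $J$ on the other, so that $(I,J)_k=(J,I)_{k+1}$. Let $\Diamond_k$ be the modality that moves along the axis of layer $k$. A *$k$-edge* is a rectangle $(I,J)_k$ with $I$ in layer $k$ and $J$ in layer $k+1$. There are three letters, and they hold only at edges:

- for $j\in\{1,2\}$, the letter $p_j$ holds when $J$ is named $(j,t)$ for some $t$, except if $t=0$ and $I$ has kind $j$;
- the letter $q$ holds when $k=n-1$ and $J$ has kind $0$.

**Lemma 12.** *The type of a $k$-edge $(I,J)_k$ depends only on $k$, on its letters, and on the kind of $J$.*

*Proof.* Let $I,I'$ be in layer $k$, and let $J$ be any interval. We claim that $(I,J)_k$ and $(I',J)_k$ have the same types of successors, for both relations, if (i) $J$ ends at or after $8k+15$, or (ii) $J$ ends at or after $8k-1$ and $I,I'$ have the same kind. Moving $I$ or $I'$ leads to the same rectangles. Moving $J$ leads to pairs that have equal letters and satisfy the same condition. The claim follows by downward induction on the right endpoint of $J$. Now use (i) to change the first side of an edge, and (ii), for layer $k+1$, to change the second. ∎

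For $i\in\{1,2\}$, a *$(k,i)$-pair* consists of rectangles $(I,J)_k$ and $(I',J)_k$ that agree on $p_1,p_2$, where $I,I'$ are in layer $k$ with kinds $0$ and $i$, and $J$ is any interval that ends at or after $8k-1$. Let $T_k(\varphi)$ be the set of those $i$ for which $\varphi$ separates some $(k,i)$-pair, and define:
$$M(\varphi)=\sum_{k=0}^n2^{n-k}\,|T_k(\varphi)|.$$

**Lemma 13.** *Every formula $\varphi$ has length at least $M(\varphi)/2$.*

*Proof.* We have $M(q)\le2$, and $M$ vanishes on $\top,p_1,p_2$. It is unchanged by negation and subadditive under conjunction. It remains to show that $M(\Diamond\varphi)\le M(\varphi)$ for both modalities.

If $\Diamond=\Diamond_k$, the two rectangles of a $(k,i)$-pair have the same successors, so $T_k(\Diamond\varphi)=\emptyset$.

Otherwise, let $i\in T_k(\Diamond\varphi)\setminus T_k(\varphi)$, as shown by the pair $(I,J)_k,(I',J)_k$. The successors $(I,J')_k,(I',J')_k$ again form $(k,i)$-pairs, unless $J'$ is the interval $(i,0)$ of layer $k+1$. So $k<n$, this exceptional pair is reachable, $\varphi$ separates it, and $\varphi$ is false at all the other successors.

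By Lemma 12, $(I',(i,0))_k$ has the same type as the successor $(I,(0,0))_k$, so $\varphi$ is false there. Thus $\varphi$ is true at $(I,(i,0))_k$, and false at the successors $(I,(i,1))_k$ and $(I,(i,2))_k$. The first of these edges forms a $(k+1,1)$-pair with the second and a $(k+1,2)$-pair with the third. Hence $|T_{k+1}(\varphi)|=2$.

Moreover, there is at most one such $i$. If $i=2$, then $\varphi$ is false at the successor $(I,(1,0))_k$, whereas $i=1$ requires it to be true at an edge of the same type. Therefore:
$$2^{n-k}|T_k(\Diamond\varphi)|\le2^{n-k}|T_k(\varphi)|+2^{n-k-1}|T_{k+1}(\varphi)|,$$
where $T_{n+1}=\emptyset$. We conclude by summing over the $k$ with $\Diamond\ne\Diamond_k$, which all have the same parity. ∎

**Theorem 3.** *For every $n\ge1$, there is a dataset of two rectangle models, with $N=8n+7$, three letters, and the same initial rectangle, for which every optimal $\{(L,=),(=,L)\}$-tree has size at least $2^{n-1}$.*

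*Proof.* Define $\chi_n=q$ and:
$$\chi_k=\Diamond_{k+1}(p_1\wedge\chi_{k+1})\wedge\Diamond_{k+1}(p_2\wedge\chi_{k+1}).$$
Let $I$ be in layer $k$, and let $J$ be in layer $k-1$, or $J=[0,1]$ if $k=0$. By downward induction on $k$, the formula $\chi_k$ holds at $(I,J)_k$ if and only if $I$ has kind $0$.

Take $I,I'$ in layer $0$, of kinds $0$ and $1$. Use $(I,[0,1])_0$ and $(I',[0,1])_0$ as the initial worlds of two instances of different classes. Since $\chi_0$ separates them, an optimal tree classifies both correctly, and so contains a separator $\varphi$. The two worlds form a $(0,1)$-pair, so $M(\varphi)\ge2^n$, and Lemma 13 applies.

Finally, in the second instance we can exchange the names of $I$ and $I'$ and start from $(I,[0,1])_0$. The reachable part is unchanged up to isomorphism, and the initial rectangles then coincide. ∎

## 5 Conclusions

Modal decision trees were known to fit, in polynomial time, the classes defined by formulas of constant length. We proved that over finite interval models no bound on the length is needed, whichever HS modalities are allowed, and that the corresponding statement for rectangle models is false. The polynomial bound obtained for $\{D\}$, $\{B,D\}$, and $\{E,D\}$ has a very large degree, which we did not try to optimize. Finding the true degree remains open. So does classifying the efficient logics of rectangles, and those whose relations are unions of Allen's relations.

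## References

1. Allen, J.F.: Maintaining knowledge about temporal intervals. Commun. ACM **26**(11), 832–843 (1983)
2. Breiman, L., Friedman, J., Olshen, R., Stone, C.: Classification and Regression Trees. Wadsworth (1984)
3. Brunello, A., Sciavicco, G., Stan, I.E.: Interval temporal logic decision tree learning. In: JELIA 2019. LNCS, vol. 11468, pp. 778–793 (2019)
4. Cleaveland, R.: On automatically explaining bisimulation inequivalence. In: CAV 1990. LNCS, vol. 531, pp. 364–372 (1991)
5. Della Monica, D., Pagliarini, G., Sciavicco, G., Stan, I.E.: Decision trees with a modal flavor. In: Proceedings of AIxIA 2022
6. Figueira, S., Gorín, D.: On the size of shortest modal descriptions. In: Advances in Modal Logic, vol. 8, pp. 120–139 (2010)
7. Funk, M., Jung, J.C., Voellmer, T.: SAT-based bounded fitting for the description logic ALC. arXiv:2507.21752 (2025)
8. Halpern, J., Shoham, Y.: A propositional modal logic of time intervals. J. ACM **38**(4), 935–962 (1991)
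9. Hennessy, M., Milner, R.: Algebraic laws for nondeterminism and concurrency. J. ACM **32**(1), 137–161 (1985)
10. Khrapchenko, V.M.: Method of determining lower bounds for the complexity of Π-schemes. Math. Notes **10**, 474–479 (1971)
11. Manzella, F., Pagliarini, G., Sciavicco, G., Stan, I.E.: Efficient modal decision trees. In: AIxIA 2023. LNAI, vol. 14318, pp. 381–395 (2023)
12. Manzella, F., Pagliarini, G., Sciavicco, G., Stan, I.E.: The voice of COVID-19: breath and cough recording classification with temporal decision trees and random forests. Artif. Intell. Med. **137**, 102486 (2023)
13. Martens, J., Groote, J.F.: Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. arXiv:2307.05265 (2023)
14. Pagliarini, G., Sciavicco, G.: Decision tree learning with spatial modal logics. In: GandALF 2021. EPTCS, vol. 346, pp. 273–290 (2021)
15. Pfau, S.: Boolean basis and succinctness of modal logic and computation tree logic via Hella-Vilander games. arXiv:2611.41525 (2026)
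16. Weis, P., Immerman, N.: Structure theorem and strict alternation hierarchy for FO² on words. Log. Methods Comput. Sci. **5**(3) (2009)
17. Wißmann, T., Milius, S., Schröder, L.: Quasilinear-time computation of generic modal witnesses for behavioural inequivalence. arXiv:2203.11175 (2022)
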